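\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\F}{\mathcal{F}^{m,k}}
\newcommand{\Fs}{\mathcal{F}^{m,k}_{\mathrm{seq}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\simp}{s_{\mathrm{imp}}}
\newcommand{\scon}{s_{\mathrm{con}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tight Bounds for Learning Approval-Based\\ Multiwinner Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the PAC sample complexity of approval-based committee scoring (ABCS) rules, closing the gap in a theorem of Caragiannis and Fehrs. With $m$ alternatives, committee size $k$, and $d=k(m-k)$, it is $\Theta((d+\ln(1/\delta))/\epsilon)$. Our learner handles arbitrary ties, and it learns to elect only true winners even if each example reveals just one winning committee. The choice among the rules that fit the data matters: for the worst choice, $d$ must be replaced by $d\ln\binom mk+d\ln(1/\epsilon)$, and this is tight. We also prove that no polynomial-time learner can output an accurate ABCS rule unless $\mathsf{NP}=\mathsf{RP}$. Finally, we settle the sample complexity of sequential Thiele rules for $k\ge5$. Although they have only $k$ parameters, the role of $d$ is played by $k^2\ln(em/k)+k\ln(1/\epsilon)$. This drops to $k^2+k\ln m$ if the output may lie outside the class.
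\end{abstract}

\section{Introduction}
An organization that regularly selects committees has to settle on a voting rule. Axioms narrow down the options, but they rarely say how competing goals, such as quality and diversity, should be weighed. Examples are often easier to provide: one collects elections together with their desired outcomes and looks for a rule that reproduces them.

Caragiannis and Fehrs~\cite{CF} analyzed this approach for approval ballots in the PAC model. Their main class is that of {\em approval-based committee scoring} (ABCS) rules~\cite{LS}. With $m$ alternatives and committee size $k$, such a rule has $d=k(m-k)$ parameters. They showed that the number of examples needed for error $\epsilon$ and confidence $1-\delta$ lies between
\[
\Omega\left(\frac{d+\ln(1/\delta)}{\epsilon}\right)\quad\text{and}\quad O\left(\frac{d\,k\ln m\,\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right).
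\]
Their bounds for {\em sequential Thiele} rules leave a similar gap. They also proved hardness of a related decision problem, as evidence against efficient learning.

Several questions remain. Where in these ranges is the truth? Are all rules that fit the data equally good? Must an example list all of its winning committees, of which there can be exponentially many? And is the learning task itself intractable?

\subsection{Our contribution and techniques}
Table~\ref{tab} lists our sample complexity bounds. They are tight in $m$, $k$, $\epsilon$, and $\delta$ simultaneously. A learner is {\em proper} if its output belongs to the class, as required in~\cite{CF}. As in the bounds of~\cite{CF}, the number of voters is not a parameter; our lower bounds use large electorates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
& ABCS ($m\ge4$) & sequential Thiele ($k\ge5$)\\
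\hline
lower bound in \cite{CF} & $d$ & $k$\\
upper bound in \cite{CF} & $dk\ln m\ln\frac1\epsilon$ & $k^2\ln m\ln\frac1\epsilon$\\
\hline
best unrestricted learner & $d$ & $k^2+k\ln m$\\
best proper learner & $d$ & $k^2\ln\frac{em}k+k\ln\frac1\epsilon$\\
worst consistent rule & $d\ln\binom mk+d\ln\frac1\epsilon$ & $k^2\ln\frac{em}k+k\ln\frac1\epsilon$\\
\hline
\end{tabular}
\caption{An entry $X$ stands for $(X+\ln(1/\delta))/\epsilon$ examples, up to absolute constants. The last three rows are Theorems~\ref{thm:abcs} and~\ref{thm:seq}.}
\label{tab}
\end{table}

Our ABCS learner (Section~\ref{sec:abcs}) picks a canonical point in the relative interior of the cone of rules under which the observed committees win. We show that $2d$ examples determine this point. The learner never uses the fact that a committee loses, so it also works with incomplete lists of winners. For the worst consistent rule, we build profiles that test whether two parameters of the rule lie in a polygon with $\binom mk^{\Omega(1)}$ sides. This shows that the graph dimension is $\Theta(d\ln\binom mk)$. In particular, for $k\le m^{0.99}$, no analysis that covers all consistent rules can avoid the factor $k\ln m$ of~\cite{CF}.

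Next, we prove that proper learning is intractable (Section~\ref{sec:hard}). It is shown in~\cite{CF} that deciding whether some non-trivial ABCS rule elects a given committee is $\mathsf{coW}[1]$-hard. This does not rule out efficient learning, because a learner is promised that a suitable rule exists. We show that any accurate rule reveals which of two graphs has a large independent set.

For sequential Thiele rules (Section~\ref{sec:seq}), we show that a profile can make the greedy process run a program of our choice on the parameters of the rule. Different programs give the different terms of our lower bounds.

\subsection{Related work}
Procaccia et al.~\cite{PZPR} proved that single-winner scoring rules are efficiently learnable. Following~\cite{CF}, Xia~\cite{Xia} bounded the Natarajan dimension of several multiwinner classes, including ABCS rules, by their number of parameters. That dimension alone does not give tight sample bounds when there are many outcomes.

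In the absence of ties, ABCS rules are linear multiclass predictors. For these, Daniely and Shalev-Shwartz~\cite{DS} proved the bound $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$. Fatemi et al.~\cite{FMSM} removed the factor $\ln(1/\epsilon)$ using the scenario approach~\cite{CG}. Hence, the special case of our optimal ABCS bound in which winners are always unique follows from their work. With ties, their stated guarantee is that the true and the predicted sets of winners intersect. We obtain equality from complete lists and containment from incomplete ones. The step from compression to generalization is the argument of Bousquet et al.~\cite{BHMZ}.

Gaps between consistent, proper, and unrestricted learners are known for other classes~\cite{DSBS,DS,BHMZ}. Our Lemma~\ref{lem:trap} is a product version of the coupon collector arguments in~\cite{DS,BHMZ}. The idea of encoding bits by directions in the plane appears in~\cite{DS}, where the feature map can be chosen freely; we have to realize it by approval votes. Reading many bits from one parameter is a classical technique for neural networks~\cite{BMM}. Our upper bound for unrestricted learning of sequential rules uses the linear-algebraic method of~\cite{Smo,HMMS,Pab}, which Li~\cite{Li} has applied in a similar way to autoregressive models. Our hardness proof follows Selman's argument on selective sets~\cite{Sel}.

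\subsection{Roadmap}
Sections~\ref{sec:prelim} and~\ref{sec:pac} contain definitions and general tools. Sections~\ref{sec:abcs}--\ref{sec:seq} prove the results above, and Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}
Let $\Sigma$ be a set of $m$ alternatives and let $1<k<m$. A {\em committee} is a $k$-subset of $\Sigma$, a {\em vote} is a non-empty proper subset of $\Sigma$, and a {\em profile} is a finite multiset of votes. The {\em outcome} $f(P)$ of a rule $f$ on a profile $P$ is its set of winning committees.

An ABCS rule is given by numbers $f(x,y)$, non-decreasing in $x$, for $y\in[m-1]$ and $\max\{0,y-m+k\}\le x\le\min\{k,y\}$. It elects the committees $C$ that maximize
\[
\score_f(C,P)=\sum_{\sigma\in P}f(|C\cap\sigma|,|\sigma|).
\]
Only the increments $f(x,y)-f(x-1,y)$ matter. There is one for each choice of $1\le x\le k$ and $0\le y-x<m-k$, so there are $d=k(m-k)$ of them. We identify a rule with its vector of increments in $\R^d_{\ge0}$ and denote the class by $\F$. For every profile $P$ and committees $C,D$, there is an integer vector $v_{P,C,D}$ with
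\[
\score_f(C,P)-\score_f(D,P)=\ip{v_{P,C,D}}{f}\qquad\text{for all }f\in\F.
\]

A sequential Thiele rule is given by $0=f(0)\le f(1)\le\dots\le f(k)$. A set $S$ with $|S|\le k$ has score $\score_f(S,P)=\sum_{\sigma\in P}f(|S\cap\sigma|)$. The rule starts from the empty set and, $k$ times, adds an alternative that gives the highest score. A committee wins if some way of breaking ties produces it. We denote this class by $\Fs$.

We freely use {\em signed profiles}, in which votes have arbitrary rational multiplicities. This is without loss of generality. Adding one copy of every vote of a given size changes the scores of all sets of equal size by the same amount. So we can make the multiplicities non-negative and then clear denominators, without changing the outcome of any rule in either class. By replication, any finitely many profiles can also be given the same number of voters.

\section{PAC Learning Background}\label{sec:pac}
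Let $\cH$ be a class of rules. A learner receives examples $(P,f(P))$, where $f\in\cH$ is an unknown target and the profiles are drawn independently from an unknown distribution. It outputs a function $h$, whose {\em error} is $\Pr[h(P)\ne f(P)]$. We require error at most $\epsilon$ with probability at least $1-\delta$, for all targets and distributions.

We write $s$ for the least number of examples with which a proper learner achieves this, and $\simp$ for the least number when the output is unrestricted. We write $\scon$ for the least number such that, with probability at least $1-\delta$, {\em every} rule of $\cH$ that agrees with the examples has error at most $\epsilon$. Then $\simp\le s\le\scon$. Moreover, the value of $\scon$ for $\cH$ is at least the value of $s$ for any subclass of $\cH$. In asymptotic statements we assume $0<\epsilon,\delta\le1/100$, and all hidden constants are absolute.

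\begin{defn}[dimensions]
Each of the following is the largest $N$ for which there are profiles $P_1,\dots,P_N$ whose set of outcome vectors $H=\{(h(P_1),\dots,h(P_N)):h\in\cH\}$ has the stated property.
\begin{itemize}
\item Natarajan dimension $D_N$: $H$ contains a product of $N$ two-element sets.
\item Graph dimension $D_G$: for some $g\in H$ and every $S\subseteq[N]$, some vector of $H$ agrees with $g$ exactly on $S$.
\item DS dimension $D_{DS}$: there is a non-empty $H'\subseteq H$ such that, for every $g\in H'$ and $i\in[N]$, some vector of $H'$ differs from $g$ exactly in coordinate $i$.
\end{itemize}
\end{defn}

\begin{thm}[\cite{DSBS} and \cite{Pab}, respectively]\label{thm:fund}
If $\cH$ contains two functions that agree on one point and differ on another, as both our classes do, then
\[
\simp\in\Omega\left(\frac{D_N(\cH)+\ln(1/\delta)}\epsilon\right)\quad\text{and}\quad
\simp\in O\left(\frac{D_{DS}(\cH)+\ln(1/\delta)}\epsilon\right).
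\]
\end{thm}

As in~\cite{CF}, we use that $K\ge\ell$ linear functions of $\ell$ real variables realize at most $(8eK/\ell)^\ell$ sign patterns in $\{-,0,+\}^K$~\cite{War,Alon}. Since $z\le2^{z/2}$ for $z\ge4$, we also have
\begin{equation}\label{eq:count}
2^N\le(8eNK/\ell)^\ell\quad\Longrightarrow\quad N\le2\ell\log_2(8eK).
\end{equation}

\begin{lemma}\label{lem:signs}
Suppose that the rules of $\cH$ have $\ell$ real parameters and that, on each profile, the signs of $K\ge\ell$ linear functions of these parameters determine the outcome. Then $D_G(\cH)\le2\ell\log_2(8eK)$ and $\scon\in O((\ell\ln(K/\epsilon)+\ln(1/\delta))/\epsilon)$.
\end{lemma}

\begin{proof}
On $N$ profiles there are at most $\Pi(N)=(8eNK/\ell)^\ell$ outcome vectors, so (\ref{eq:count}) gives the first claim. By the double sampling bound of~\cite{BEHW}, for $N\ge8/\epsilon$, the probability that some rule with error above $\epsilon$ agrees with $N$ examples is at most $2\Pi(2N)2^{-\epsilon N/2}$. Using $z\le4\cdot2^{z/4}$ for $z=\epsilon N/\ell$, this is at most $2(64eK/\epsilon)^\ell2^{-\epsilon N/4}$. The second claim follows.
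\end{proof}

Our lower bounds on $s$ and $\scon$ use a structure that forces a proper learner to guess a hidden word.

\begin{defn}[trap]
An $(R,q)$-trap for $\cH$ consists of a profile--outcome pair $E_0$, called the anchor, and profile--outcome pairs $E_{i,v}$ for $i\in[R]$ and $v\in[q]$, such that:
\begin{enumerate}
\item[(a)] for every $z\in[q]^R$, some $f_z\in\cH$ agrees with $E_0$ and with all $E_{i,v}$ with $v\ne z_i$;
\item[(b)] if $h\in\cH$ agrees with $E_0$, then for every $i$ it disagrees with some $E_{i,v}$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:trap}
If $\cH$ has an $(R,q)$-trap with $2\le q\le1/(24\epsilon)$, and $\delta<1/11$, then $s>R\ln q/(24\epsilon)$.
\end{lemma}

\begin{proof}
Draw $z\in[q]^R$ uniformly and use the target $f_z$. Give probability $\mu=12\epsilon/R$ to each $E_{i,v}$ with $v\ne z_i$. Give the remaining probability, which exceeds $1/2$, to $E_0$. Suppose that the learner receives $N\le\ln q/(2\mu)$ examples, together with their indices, and outputs $h\in\cH$. If $h$ agrees with $E_0$, let $\hat z_i$ be the least $v$ such that $h$ disagrees with $E_{i,v}$. Otherwise, let $\hat z_i=1$. Let $\rho$ be the fraction of indices $i$ with $\hat z_i\ne z_i$. If $\rho>1/12$, the error is at least $\min\{1/2,\rho R\mu\}>\epsilon$.

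Fix $i$, and let $X$ count the values $v\ne z_i$ for which $E_{i,v}$ was not drawn. Since $\mu\le1/2$,
\[
\mathbb E[X]=(q-1)(1-\mu)^N\ge(q-1)e^{-2\mu N}\ge1/2.
\]
Since $1-2\mu\le(1-\mu)^2$, we have $\mathbb E[X^2]\le\mathbb E[X]+\mathbb E[X]^2$. Thus $\Pr[X\ge1]\ge\mathbb E[X]^2/\mathbb E[X^2]\ge1/3$. Given the sample, $z_i$ is uniform among the $X+1$ values not drawn, so $\Pr[\hat z_i\ne z_i]\ge1/6$. Hence $\mathbb E[\rho]\ge1/6$, which implies $\Pr[\rho>1/12]\ge1/11$. The learner therefore fails with probability at least $1/11$ for some $z$.
\end{proof}

\section{The Learnability of ABCS Rules}\label{sec:abcs}
This section proves our main theorem.

\begin{thm}\label{thm:abcs}
For the class $\F$ and $d=k(m-k)$,
\[
s,\ \simp\in\Theta\left(\frac{d+\ln(1/\delta)}\epsilon\right).
\]
If $m\ge4$, then moreover $D_G(\F)\in\Theta\left(d\ln\binom mk\right)$ and
\[
\scon\in\Theta\left(\frac{d\ln\binom mk+d\ln(1/\epsilon)+\ln(1/\delta)}\epsilon\right).
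\]
\end{thm}

The lower bound on $\simp$ follows from Theorem~\ref{thm:fund} and the bound $D_N(\F)\in\Omega(d)$ of~\cite{CF}. The upper bounds on $D_G$ and $\scon$ are Lemma~\ref{lem:signs} with $\ell=d$ and $K=\binom mk^2$. We prove the upper bound on $s$ in Section~\ref{sec:upper} and the remaining lower bounds in Section~\ref{sec:lower}.

\subsection{Upper-bounding the sample complexity}\label{sec:upper}
We work in a more demanding model. A {\em partial example} for the target $f$ is a pair $(P,Y)$ with $\emptyset\ne Y\subseteq f(P)$. A rule $h$ {\em fits} it if
\[
Y\subseteq h(P)\subseteq f(P).
\]
When $Y=f(P)$, fitting means $h(P)=f(P)$. So the next statement includes the upper bound on $s$.

\begin{thm}\label{thm:partial}
There is a learner with the following property. For every $f\in\F$ and every distribution over partial examples for $f$, given $N\ge(10d+2\ln(1/\delta))/\epsilon$ independent partial examples, it outputs an ABCS rule $h$. With probability at least $1-\delta$, the probability that $h$ does not fit a fresh partial example is at most $\epsilon$. The running time is polynomial in $N$, $\binom mk$, and the number of voters.
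\end{thm}

For a collection $T$ of partial examples, let $V(T)$ consist of the $d$ unit coordinate vectors and the vectors $v_{P,C,D}$ for $(P,Y)\in T$, $C\in Y$, and all committees $D$. Define
\[
\mathcal K(T)=\{u\in\R^d:\ip vu\ge0\text{ for all }v\in V(T)\},\qquad L(T)=\operatorname{span}\mathcal K(T),
\]
and $W(T)=V(T)\cap L(T)^\perp$. Notice that $f\in\mathcal K(T)$. Let $h_T$ be the point of minimum Euclidean norm in
\begin{equation}\label{eq:program}
\{u\in L(T):\ip vu\ge1\text{ for all }v\in V(T)\setminus W(T)\}.
\end{equation}

\begin{lemma}\label{lem:fits}
The point $h_T$ is well defined. It is an ABCS rule and fits every member of $T$.
\end{lemma}

\begin{proof}
For each $v\in V(T)\setminus W(T)$, some $u_v\in\mathcal K(T)$ has $\ip v{u_v}\ge1$. The sum of these points belongs to (\ref{eq:program}). This set is closed and convex, so $h_T$ exists and is unique. The product $\ip v{h_T}$ is zero on $W(T)$ and at least $1$ on the rest of $V(T)$. Hence $h_T$ has non-negative increments, and $Y\subseteq h_T(P)$ for all $(P,Y)\in T$.

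Now let $D\in h_T(P)$ and $C\in Y$. Then $\ip{v_{P,C,D}}{h_T}=0$, so $v_{P,C,D}\in W(T)$. As $f\in L(T)$, the committees $C$ and $D$ also tie under $f$. Thus $D\in f(P)$.
\end{proof}

\begin{lemma}\label{lem:stable}
There is $T_0\subseteq T$ with $|T_0|\le2d$ such that $h_{T'}=h_T$ whenever $T_0\subseteq T'\subseteq T$.
\end{lemma}

\begin{proof}
Write $L=L(T)$, $W=W(T)$, and $c=\dim L$. If $\ip vu\ge0$ for all $v\in W$, then $h_T+\eta u\in\mathcal K(T)$ for small $\eta>0$, and so $u\in L$. The solution set of these inequalities is therefore exactly $L$. By Farkas' lemma, $W$ generates $L^\perp$ as a cone. A finite set that generates a $j$-dimensional linear space as a cone has a subset of size at most $2j$ that does the same~\cite{Dav}. Let $W_0\subseteq W$ be such a subset, so that $|W_0|\le2(d-c)$.

Within $L$, the halfspaces in (\ref{eq:program}) have no common point with the convex set $\{u:\|u\|<\|h_T\|\}$. By Helly's theorem, some $c+1$ or fewer of these sets have empty intersection. The halfspaces all contain $h_T$, so the last set is among them. Hence there is $V_0\subseteq V(T)\setminus W$ with $|V_0|\le c$ whose constraints force $\|u\|\ge\|h_T\|$ on $L$.

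Choose $T_0$ with $W_0\cup V_0\subseteq V(T_0)$ and $|T_0|\le2d$, using at most one example per vector. If $T_0\subseteq T'\subseteq T$, then $\mathcal K(T)\subseteq\mathcal K(T')\subseteq L$, so $L(T')=L$. The constraints (\ref{eq:program}) for $T'$ are thus among those for $T$, and they include those of $V_0$. So $h_T$ is a feasible point of minimum norm for $T'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Split the first $4db$ examples into $4d$ blocks of size $b=\lfloor N/(4d)\rfloor$. Call their union $T$ and output $h_T$. By Lemmas~\ref{lem:fits} and~\ref{lem:stable}, there is a union $T'$ of $2d$ blocks such that $h_{T'}=h_T$, and this rule fits all of $T$. For a fixed choice of blocks, $h_{T'}$ is independent of the other $2db$ examples. A union bound shows that the failure probability is at most
\[
\binom{4d}{2d}(1-\epsilon)^{2db}\le16^de^{-2db\epsilon}\le\delta,
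\]
because $2db\epsilon\ge\epsilon N/2-2d\ge3d+\ln(1/\delta)$. Finally, linear programming identifies $W(T)$, the space $L(T)$ is its orthogonal complement, and $h_T$ is the solution of a convex quadratic program with at most $d+N\binom mk^2$ constraints.
\end{proof}

\subsection{Lower bounds for arbitrary consistent rules}\label{sec:lower}

\begin{lemma}\label{lem:abcstraps}
Let $m\ge4$. Some subclass of $\F$ has an $(R,2)$-trap with $R\ge\frac d{256}\log_2\binom mk$. For every $q\ge2$, some subclass has an $(R,q)$-trap with $R\ge d/32$.
\end{lemma}

This lemma completes the proof of Theorem~\ref{thm:abcs}. Indeed, Lemma~\ref{lem:trap} with $q=2$ and with $q=\lfloor1/(24\epsilon)\rfloor$ gives the first two terms of the lower bound on $\scon$, and $\scon\ge\simp$ gives the third. In an $(R,2)$-trap, $f_z$ agrees with $E_{i,1}$ exactly when $z_i=2$. Hence $D_G(\F)\ge R$.

To prove the lemma, we first introduce coordinates that a profile can access separately. Let $\kappa=\min\{k,m-k\}$ and $J=\lceil\kappa/4\rceil$, and notice that $J\le m/4$. Take $j\in[J]$, a size $y$ with $J\le y\le m-J$, and disjoint pairs of alternatives $\{a_1,b_1\},\dots,\{a_j,b_j\}$. Consider the signed profile of all votes of size $y$ that contain exactly one alternative of each pair. A vote has multiplicity $+1$ if it contains an even number of the $b_i$, and $-1$ otherwise. For any real function $g(x,y)$, the score of a committee $C$ in this profile has the form
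\begin{equation}\label{eq:lambda}
\lambda_{j,y}(g)\prod_{i=1}^j\big(\mathbb I\{a_i\in C\}-\mathbb I\{b_i\in C\}\big).
\end{equation}
(These products are standard in harmonic analysis on $k$-sets; see~\cite{Fil}.) Indeed, exchanging $a_i$ and $b_i$ negates the profile, so the score vanishes unless $C$ contains exactly one alternative of each pair. If $C$ contains all $a_i$ and no $b_i$, its score is
\[
\lambda_{j,y}(g)=\sum_S\sum_{i=0}^j(-1)^{j-i}\binom ji g(i+|S\cap C|,y),
\]
where $S$ ranges over the $(y-j)$-sets of unpaired alternatives. This value does not depend on the choice of $C$ or of the pairs. For $g(x,y)=\binom xl$, it equals $0$ if $l<j$ and $\binom{m-2j}{y-j}>0$ if $l=j$. Consequently, linear combinations of $\binom x1,\dots,\binom xJ$ attain arbitrary values of $\lambda_{1,y},\dots,\lambda_{J,y}$, independently for each $y$.

At least $m/2$ of the sizes $J,\dots,m-J$ differ from $k$. Form $\lfloor m/4\rfloor$ disjoint pairs of such sizes. A {\em slot} is a triple $\nu=(j,y,y')$, where $j\in[J]$ and $(y,y')$ is one of these pairs. The number of slots is at least $(\kappa/4)(m/8)\ge d/32$.

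Let $\mathbf p$ assign a point $p_\nu$ of the unit disc in $\R^2$ to each slot. By the above, there is a function $g_{\mathbf p}$, linear in $\mathbf p$, such that $g_{\mathbf p}(\cdot,k)=0$ and $(\lambda_{j,y}(g_{\mathbf p}),\lambda_{j,y'}(g_{\mathbf p}))=p_\nu$ for every slot. Set $f_{\mathbf p}=f_0+g_{\mathbf p}$, where
\[
f_0(x,k)=\mathbb I\{x=k\}\qquad\text{and}\qquad f_0(x,y)=Mx\quad\text{for }y\ne k.
\]
For a large fixed integer $M$, all $f_{\mathbf p}$ are non-decreasing in $x$, and so they are ABCS rules.

For a slot $\nu=(j,y,y')$, fix disjoint pairs $\{a_i,b_i\}$ for $i<j$, and let $\Gamma_\nu$ be the set of remaining alternatives. Let $\mathcal C_\nu$ consist of the committees that contain all these $a_i$ and none of these $b_i$. Fix $C_\nu\in\mathcal C_\nu$. Given weights $w_c\in\mathbb Q^2$ for $c\in\Gamma_\nu$, define
\[
v_C=\sum_{c\in C\setminus C_\nu}w_c-\sum_{c\in C_\nu\setminus C}w_c\qquad\text{for }C\in\mathcal C_\nu.
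\]

\begin{lemma}\label{lem:polygon}
For any such weights, any $Z\subseteq\mathcal C_\nu\setminus\{C_\nu\}$, and any rationals $(\tau_C)_{C\in Z}$, there is a profile $P$ such that, for all $\mathbf p$,
\[
f_{\mathbf p}(P)=\{C_\nu\}\quad\Longleftrightarrow\quad\ip{v_C}{p_\nu}<\tau_C\text{ for all }C\in Z.
\]
\end{lemma}

\begin{proof}
Subtracting the average weight does not change the $v_C$, so assume that $\sum_cw_c=0$. Fix $b\in\Gamma_\nu$. Then $\sum_cw_c\mathbb I\{c\in C\}=\sum_{c\ne b}w_c(\mathbb I\{c\in C\}-\mathbb I\{b\in C\})$. For each $c\ne b$, take the profiles in (\ref{eq:lambda}) with $(a_j,b_j)=(c,b)$ and sizes $y$ and $y'$, and multiply them by the two coordinates of $w_c$. The sum $Q$ of these profiles satisfies
\[
\score_{g_{\mathbf p}}(C,Q)-\score_{g_{\mathbf p}}(C_\nu,Q)=\ip{v_C}{p_\nu}\qquad\text{for }C\in\mathcal C_\nu.
\]
Set $\tau_{C_\nu}=0$. For every committee $C\notin Z\cup\{C_\nu\}$, let $\tau_C$ be an integer above $2\max_{\mathbf p,D}|\score_{g_{\mathbf p}}(D,Q)|$. Obtain $P$ from $Q$ by adding each committee $C$ as a vote with multiplicity $-\score_{f_0}(C,Q)-\tau_C$. Under $f_{\mathbf p}$, this vote affects only the score of $C$. Hence $\score_{f_{\mathbf p}}(C,P)=\score_{g_{\mathbf p}}(C,Q)-\tau_C$ for all $C$, which yields the lemma.
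\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abcstraps}]
The anchor of both traps is a single vote of size $k$, which is the unique winner under every $f_{\mathbf p}$. In both cases, the subclass consists of the rules $f_z$ defined below.

We have $|\mathcal C_\nu|=\binom{m'}{\kappa'}$ with $m'=m-2j+2\ge4$ and $\kappa'=\kappa-j+1\ge3\kappa/4$. Since $m'/\kappa'\ge m/\kappa\ge2$, we get $|\mathcal C_\nu|\ge4$ and
\[
|\mathcal C_\nu|\ge(m/\kappa)^{3\kappa/4}\ge(em/\kappa)^{\kappa/4}\ge\binom mk^{1/4}.
\]
So $\ell_\nu=\lfloor\log_2(|\mathcal C_\nu|-1)\rfloor$ is at least $\frac12\log_2|\mathcal C_\nu|\ge\frac18\log_2\binom mk$. Assign distinct committees $C(\omega)\in\mathcal C_\nu\setminus\{C_\nu\}$ to the words $\omega\in[2]^{\ell_\nu}$.

The differences of indicator vectors $\mathbf 1_{C(\omega)}-\mathbf 1_{C_\nu}$ are pairwise linearly independent. Hence, for $\omega\ne\omega'$, the determinant of $v_{C(\omega)}$ and $v_{C(\omega')}$ is a non-zero polynomial in the weights. Choose rational weights at which none of these polynomials vanishes. The unit vectors $p_\nu(\omega)=v_{C(\omega)}/\|v_{C(\omega)}\|$ are then distinct, so there are rationals with
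\[
\max_{\omega'\ne\omega}\ip{v_{C(\omega)}}{p_\nu(\omega')}<\tau_{C(\omega)}<\ip{v_{C(\omega)}}{p_\nu(\omega)}.
\]
For $i\in[\ell_\nu]$ and $v\in[2]$, let $E_{(\nu,i),v}$ be the profile of Lemma~\ref{lem:polygon} for $Z=\{C(\omega):\omega_i=v\}$, paired with the outcome $\{C_\nu\}$. A hidden word $z$ consists of one word $z_\nu\in[2]^{\ell_\nu}$ per slot. Let $f_z=f_{\mathbf p}$ with $p_\nu=p_\nu(z_\nu)$. This rule disagrees with $E_{(\nu,i),v}$ exactly when the $i$-th letter of $z_\nu$ is $v$. We obtain the first trap, with $R=\sum_\nu\ell_\nu$.

For the second trap, fix distinct rational unit vectors $u_1,\dots,u_q\in\mathbb Q^2$ and a rational $\tau<1$ above all $\ip{u_v}{u_{v'}}$ with $v\ne v'$. Define $E_{\nu,v}$ by Lemma~\ref{lem:polygon} with a singleton $Z=\{C\}$, weights such that $v_C=u_v$, and $\tau_C=\tau$. Let $f_z=f_{\mathbf p}$ with $p_\nu=u_{z_\nu}$. This rule disagrees with $E_{\nu,v}$ exactly when $z_\nu=v$. Here $R$ is the number of slots.
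\end{proof}

\section{The Complexity of Learning ABCS Rules}\label{sec:hard}
For constant $\epsilon$ and $\delta$ and profiles with at most $n$ voters, the learner of Theorem~\ref{thm:partial} runs in time $m^{O(k)}n^{O(1)}$. We show that the exponent of $m$ is optimal up to a constant factor. Learners may be randomized, and they output a table of rational scores.

\begin{thm}\label{thm:hard}
Let $\epsilon=\delta=1/4$. Unless $\mathsf{NP}=\mathsf{RP}$, no proper learner for ABCS rules runs in time polynomial in $m+n$. Under the randomized exponential time hypothesis, none runs in time $g(k)(m+n)^{o(k)}$ for a computable $g$. This holds even if every vote has size at most two and every example has at most two winning committees.
\end{thm}

\begin{proof}
We use the learner to decide whether a graph with vertex set $V$ has an independent set of size $k$, where $2\le k\le|V|$. This problem is $\mathsf{NP}$-hard, and the hypothesis excludes time $g(k)|V|^{o(k)}$ for it~\cite{CHKX}. Call $U\subseteq V$ {\em good} if it contains such a set. Let $\Sigma=V\cup A$, where $A$ consists of $k$ new alternatives. For a rule $h$, normalized so that $h(0,1)=h(0,2)=0$, write
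\[
\alpha=h(1,1),\qquad\beta=h(1,2),\qquad\gamma=h(2,2)-2h(1,2).
\]
Our targets are $f_\gamma(x,y)=x+\gamma\binom x2$ for $\gamma\in\{1,3\}$. Both have $\alpha=\beta=1$.

Fix a set $B$ of $k-1$ alternatives and distinct $a,b,c\notin B$. Let $P_0$ consist of the votes $\{a,c\}$ and $\{a\}$, two copies of $\{b\}$, and ten copies of $\{x\}$ for each $x\in B$. Under both targets, $B\cup\{a\}$ and $B\cup\{b\}$ have score $10(k-1)+2$, and $B\cup\{c\}$ has one point less. Every other committee has at most $10(k-2)+8$ points. So both targets have the outcome $Y_0=\{B\cup\{a\},B\cup\{b\}\}$. Under an arbitrary rule, these two committees tie only if $\alpha=\beta$.

Assume now that $\alpha=\beta$. The vote $\{x,y\}$, together with $\{x\}$ and $\{y\}$ of multiplicity $-1$, gives committee $C$ the score $\gamma\,\mathbb I\{x,y\in C\}$. For $U\subseteq V$, call a pair of alternatives {\em allowed} if it lies in $A$ or consists of non-adjacent vertices of $U$. Let $\pi_U(C)$ count the pairs in $C$ that are not allowed, and write $t=|C\cap V|$. We can thus construct profiles $P_U^+$ and $P_U^-$ in which $C$ has score
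\[
\pm\left(\gamma\binom t2-\alpha(k-1)t\right)-2k^2\gamma\,\pi_U(C).
\]
After removing negative multiplicities, they have polynomially many votes, all of size at most two.

In this formula, $A$ has score $0$ and an independent $k$-subset of $U$ has score $\pm\binom k2(\gamma-2\alpha)$. Every other committee has $\pi_U(C)\ge1$, and hence a negative score under both targets. Given $U,U'\subseteq V$, consider the three pairs
\[
(P_0,Y_0),\qquad(P_U^+,\{A\}),\qquad(P_{U'}^-,\{A\}).
\]
If only $U$ is good, then $f_1$ agrees with all three, and every rule that does so has $\gamma<2\alpha$. If only $U'$ is good, then $f_3$ agrees with all three, and every rule that does so has $\gamma>2\alpha$.

Run the learner on the uniform distribution over these pairs, stopping it at its time bound. Select $U$ if it returns a rule with $\gamma<2\alpha$, and select $U'$ otherwise. A rule with error at most $1/4$ agrees with all three pairs. So, if exactly one of the sets is good, we select it with probability at least $3/4$. A majority of $O(\log|V|)$ runs raises this to $1-1/(3|V|)$. If both sets are good, either selection is good.

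Finally, start with $U=V$. While $U$ contains adjacent vertices $x$ and $y$, replace it by the set selected among $U\setminus\{x\}$ and $U\setminus\{y\}$. If $U$ is good, then so is one of these two sets. Accept if the final set, which is independent, has at least $k$ vertices. This procedure never accepts a no-instance, accepts a yes-instance with probability at least $2/3$, and calls the learner $O(|V|\log|V|)$ times.
\end{proof}

\section{Sequential Thiele Rules}\label{sec:seq}
For sequential rules, the set of parameters that give a particular outcome need not be convex. The number of parameters then no longer governs the sample complexity.

\begin{thm}\label{thm:seq}
For the class $\Fs$ with $5\le k<m$,
\[
\simp\in\Theta\left(\frac{k^2+k\ln m+\ln(1/\delta)}\epsilon\right)
\]
and
\[
s,\ \scon\in\Theta\left(\frac{k^2\ln(em/k)+k\ln(1/\epsilon)+\ln(1/\delta)}\epsilon\right).
\]
\end{thm}

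All the lower bounds rest on one construction. Write the scoring function as $f(x)=\sum_{j=1}^ka_j\binom xj$ for $0\le x\le k$; in particular, $a_1=f(1)$. Fix $r\ge2$ such that $t=k-2r+1$ is positive. Partition $\Sigma$ into a set $B$ of size $k-r$ and a set $\Gamma$ of size $m-k+r$. A {\em program} $\Phi$ assigns to each $U\subseteq\Gamma$ with $1\le|U|\le r$ a rational linear form $\Phi(U)$ in $a_r,\dots,a_{r+t}$. For a given rule, a {\em run} starts from $U=\emptyset$ and, $r$ times, adds an alternative $c\in\Gamma\setminus U$ that maximizes $\Phi(U\cup\{c\})$.

\begin{lemma}\label{lem:program}
For every program there is a profile $P$ such that, for every $f\in\Fs$ with $a_1>0$, the winning committees are exactly the sets $B\cup U$ where $U$ is the result of a run.
\end{lemma}

\begin{proof}
For $T\subseteq\Sigma$ with $1\le|T|\le k$, let $Q_T$ contain each non-empty $\sigma\subseteq T$ with multiplicity $(-1)^{|T\setminus\sigma|}$. Then
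\[
\score_f(S,Q_T)=a_{|T|}\,\mathbb I\{T\subseteq S\}.
\]
Indeed, if $T\not\subseteq S$, the terms cancel in pairs. Otherwise, their sum is the $|T|$-th finite difference of $f$ at $0$.

Let $U'\subseteq\Gamma$ with $1\le|U'|\le r$, and let $r\le j\le r+t$. As $0\le j-|U'|\le k-r$, we can extend $U'$ by members of $B$ to a set $T$ of size $j$. In $Q_T$, the set $B\cup U$ has score $a_j\mathbb I\{U'\subseteq U\}$. By M\"obius inversion, some rational combination $Q$ of these profiles satisfies $\score_f(B\cup U,Q)=\Phi(U)$ for all $f$ and all $U\subseteq\Gamma$ with $1\le|U|\le r$.

Let $M$ exceed the sum of the absolute multiplicities in $Q$. Obtain $P$ by adding $2M$ copies of each non-empty subset of $B$. Suppose that the first $i-1<k-r$ choices lie in $B$, and let $w=\max_{l\in[i]}(f(l)-f(l-1))\ge a_1>0$. In step $i$, the contribution of $Q$ to any score increase is less than $Mw$ in absolute value. The added votes contribute nothing for a member of $\Gamma$. They contribute at least $2Mw$ for an unchosen member of $B$, because every intersection size $0,\dots,i-1$ with the current set occurs among the subsets of $B$ that contain it. So the first $k-r$ steps select $B$. From then on, the added votes contribute nothing and the rule follows a run.
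\end{proof}

Call $f$ {\em regular} if $a_1>0$ and $a_r>0$, and in this case set $\theta_j=a_{r+j}/a_r$ for $j\in[t]$. Every $\theta\in\R^t$ comes from a regular rule: take $a_r=1$ and $a_{r+j}=\theta_j$, set the other coefficients except $a_1$ to zero, and make $a_1$ large enough for $f$ to be increasing. After division by $a_r$, we may describe programs for regular rules by arbitrary rational {\em affine} functions of $\theta$. We do so from now on.

\subsection{Unrestricted learners}
The bound on $\simp$ follows from Theorem~\ref{thm:fund} and the next two lemmas.

\begin{lemma}\label{lem:nat}
For $5\le k<m$, we have $D_N(\Fs)\in\Omega(k^2+k\ln m)$.
\end{lemma}

\begin{proof}
We prove the bound $\Omega(k^2)$ for $k\ge8$ and the bound $\Omega(k\ln(m-k+1))$ for $k\ge5$. This suffices, since $m\le k(m-k+1)$.

The first program performs a binary search and then erases all but one of the bits it has found. Let $b=\lfloor k/8\rfloor$ and $r=2b+1$, so that $t\ge k/2-1$. Choose distinct alternatives $o^0,o^1$ and $c_l^0,c_l^1$ for $l\in[b]$ in $\Gamma$. Restrict each $\theta_j$ to the $b$-bit integers. For a binary word $\omega$ of length $l\le b$, let $U_\omega=\{c_1^{\omega_1},\dots,c_l^{\omega_l}\}$. If $l<b$, let $\tau_\omega$ be the half-integer that separates the integers with prefix $\omega0$ from those with prefix $\omega1$. For $j\in[t]$ and $i\in[b]$, define a program as follows:
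\begin{itemize}
\item $\Phi(U_{\omega0})=\tau_\omega-\theta_j$ and $\Phi(U_{\omega1})=\theta_j-\tau_\omega$ for words of length less than $b$;
\item $\Phi(U_\omega\cup\{o^{\omega_i}\})=0$ for words of length $b$;
\item $\Phi(U)=0$ if $|U|>b+1$ and $U$ consists of $c$-alternatives and exactly one of $o^0,o^1$;
\item $\Phi(U)=-1$ otherwise.
\end{itemize}
The first $b$ steps select $U_\omega$, where $\omega$ is the binary representation of $\theta_j$. The next step selects $o^{\omega_i}$, and the last $b$ steps select the remaining $c$-alternatives. So there are two possible outcomes, and the $i$-th bit of $\theta_j$ decides between them. The $tb$ bits can be set independently, so $D_N(\Fs)\ge tb\in\Omega(k^2)$.

The second program uses ties. Let $r=2$, so that $t=k-3$, and write $\Gamma=\{x,y,c_1,\dots,c_{m-k}\}$. Let $b=\lfloor\log_2(m-k+1)\rfloor$. For $j\le\lfloor t/2\rfloor$, set $(\theta_{2j-1},\theta_{2j})=(z_j,z_j^2)$ with $z_j\in\{0,\dots,2^b-1\}$. Given such $j$ and $i\in[b]$, let $Z$ be the set of $l\in[2^b-1]$ whose $i$-th bit is $1$. Define $\Phi(\{x\})=\Phi(\{x,y\})=0$ and, for $l\in Z$,
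\[
\Phi(\{c_l\})=0,\qquad\Phi(\{x,c_l\})=\tfrac12-l^2+2l\theta_{2j-1}-\theta_{2j}=\tfrac12-(z_j-l)^2.
\]
All other sets get the value $-m^2$. A run that starts with $c_l$ continues with $x$, so every $\{x,c_l\}$ with $l\in Z$ is always a result. The only other possible result is $\{x,y\}$, and it occurs exactly when $z_j\notin Z$. Again one bit decides between two outcomes. Thus $D_N(\Fs)\ge\lfloor t/2\rfloor b$.
\end{proof}

\begin{lemma}
$D_{DS}(\Fs)\in O(k^2+k\ln m)$.
\end{lemma}

\begin{proof}
Whether a fixed committee $C$ wins in $P$ is determined by the signs of the differences $\score_f(S\cup\{c\},P)-\score_f(S\cup\{c'\},P)$ for $S\subsetneq C$, $c\in C\setminus S$, and $c'\notin S$. These are at most $K=2^kkm$ linear functions of $k$ parameters. Let $\Delta=2k\log_2(8eK)\in O(k^2+k\ln m)$.

Take $P_1,\dots,P_N$ and $H'$ as in the definition of $D_{DS}$. Let $\xi_{i,C}:H'\to\{0,1\}$ indicate that $C$ wins in $P_i$. These variables distinguish the members of $H'$, so their monomials span $\R^{H'}$. By the sign pattern bound and (\ref{eq:count}), any set of more than $\Delta$ variables misses some $0/1$ pattern. The corresponding product of factors $\xi$ and $1-\xi$ vanishes on $H'$. Expanding it expresses the product of these variables by monomials of lower degree. Therefore $\R^{H'}$ has a basis of $|H'|$ monomials of degree at most $\Delta$.

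Fix $i$, and group together the vectors of $H'$ that agree outside coordinate $i$. There are at most $|H'|/2$ groups. A monomial with no variable $\xi_{i,C}$ is constant on each group, so at least $|H'|/2$ basis monomials involve $i$. Summing over $i$ gives $N|H'|/2\le\Delta|H'|$, that is, $N\le2\Delta$.
\end{proof}

\subsection{Proper learners}
To build a trap, we have to control every rule that the learner might output. The next lemma provides the anchor.

\begin{lemma}\label{lem:anchor}
There is a profile--outcome pair with which exactly the regular rules agree.
\end{lemma}

\begin{proof}
Fix an $r$-set $U_0\subset\Gamma$. Apply Lemma~\ref{lem:program} to the linear forms $\Phi(U)=a_r|U\cap U_0|$, and take the outcome $\{B\cup U_0\}$. Regular rules have this outcome. If $a_1=0$, all alternatives tie in the first step, so each of them belongs to a winning committee. If $a_1>0$ and $a_r\le0$, some run starts outside $U_0$.
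\end{proof}

The next lemma tests a parameter against many intervals at once, in such a way that a negative answer reveals nothing else. By an {\em interval} we mean a set $\{\zeta\in\R:\phi(\zeta)\ge0,\ \psi(\zeta)\ge0\}$ with rational affine functions $\phi,\psi$. This includes half-lines and the empty set.

\begin{lemma}\label{lem:intervals}
Let $r=b+2$ with $b\ge0$, let $j\in[t]$, and let $I$ be a union of at most $\binom{m-k+b-1}b$ intervals. There is a profile--outcome pair with which a regular rule agrees if and only if $\theta_j\notin I$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_0\cup\{x,y,o\}$ with $|\Gamma_0|=m-k+b-1$. Adding empty intervals if necessary, index the intervals by the $b$-subsets $U$ of $\Gamma_0$. Let $\phi_U,\psi_U$ define the interval with index $U$. Give the value $0$ to all non-empty subsets of $\Gamma_0$ of size at most $b$. For each $b$-subset $U$, set
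\begin{align*}
\Phi(U\cup\{x\})&=-\phi_U(\theta_j),&\Phi(U\cup\{y\})&=\phi_U(\theta_j),\\
\Phi(U\cup\{x,y\})&=0,&\Phi(U\cup\{y,o\})&=\psi_U(\theta_j).
\end{align*}
All other sets get the value $-1$. Each step has an option of non-negative value, so these other sets are never reached. After $b$ steps, the reachable sets are exactly the $b$-subsets $U$ of $\Gamma_0$. A run through $U$ ends in $U\cup\{x,y\}$ or in $U\cup\{y,o\}$. The latter is possible exactly when $\phi_U(\theta_j)\ge0$ and $\psi_U(\theta_j)\ge0$. Hence the outcome equals $\{B\cup U\cup\{x,y\}:U\subseteq\Gamma_0,\ |U|=b\}$ if and only if $\theta_j\notin I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
It remains to bound $s$ and $\scon$. The outcome on a profile is determined by comparing the score increases of all pairs of alternatives at all sets of size less than $k$. There are $K\le m^2(em/k)^k$ such comparisons. Since $m\le(em/k)^k$, we have $\ln K\in O(k\ln(em/k))$. Lemma~\ref{lem:signs} with $\ell=k$ gives the upper bound.

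For the lower bound, we use the cover of $\R$ by $N\ge2$ closed intervals $I_1,\dots,I_N$ with breakpoints $\frac32,\frac52,\dots,N-\frac12$. The integer $l\in[N]$ belongs only to $I_l$. Both traps below use the anchor of Lemma~\ref{lem:anchor}.

First, take $b=0$, so that $r=2$ and $t=k-3$. Let $N=q=\lfloor1/(24\epsilon)\rfloor$. Let $E_{j,v}$ be the pair of Lemma~\ref{lem:intervals} for $j$ and $I=I_v$. Property (a) holds for a regular rule with $\theta=z$. Property (b) holds because the intervals cover $\R$. This is a $(k-3,q)$-trap, and Lemma~\ref{lem:trap} gives $s\in\Omega(k\ln(1/\epsilon)/\epsilon)$.

The term $\ln(1/\delta)/\epsilon$ follows from $s\ge\simp$. So does the term $k^2\ln(em/k)/\epsilon$ when $k<8$ or $m<2k$. Otherwise, take $b=\lfloor k/8\rfloor$ and $r=b+2$. Then $t=k-2b-3\ge3k/8$ and $\binom{m-k+b-1}b\ge(4m/k)^b$. Hence
\[
\ell=\left\lfloor\log_2\binom{m-k+b-1}b\right\rfloor\in\Omega(k\ln(em/k)).
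\]
Take $N=2^\ell$ and index the intervals by the words in $[2]^\ell$. For $j\in[t]$, $i\in[\ell]$, and $v\in[2]$, let $E_{(j,i),v}$ be the pair of Lemma~\ref{lem:intervals} for $j$ and the union of the intervals whose $i$-th letter is $v$. For property (a), let $\theta_j$ be the integer of $[N]$ in the interval indexed by the $j$-th block of $z$. For property (b), each $\theta_j$ of a regular rule lies in some interval, say with index $\omega$, and the rule then disagrees with $E_{(j,i),\omega_i}$ for all $i$. This is a $(t\ell,2)$-trap, and Lemma~\ref{lem:trap} gives $s\in\Omega(k^2\ln(em/k)/\epsilon)$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
The two classes behave in opposite ways. For ABCS rules, a careful choice among the consistent rules saves a factor of $\Theta(\ln\binom mk+\ln(1/\epsilon))$ at constant confidence, and leaving the class saves nothing more. For sequential Thiele rules, the choice of a consistent rule affects only constants, and any further saving requires leaving the class. Three questions remain open. Do our lower bounds persist with polynomially many voters? What are the tight bounds for sequential rules with $k\le4$? Does an analogue of Theorem~\ref{thm:hard} hold for sequential Thiele rules?

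\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon. Tools from higher algebra. In {\em Handbook of Combinatorics}, vol.~2. MIT Press, 1996.
\bibitem{BMM} P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation} 10, 1998.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em Journal of the ACM} 36, 1989.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. {\em COLT}, 2020.
\bibitem{CG} M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. {\em SIAM Journal on Optimization} 19, 2008.
\bibitem{CF} I. Caragiannis and K. Fehrs. The complexity of learning approval-based multiwinner voting rules. arXiv:2110.00254. Preliminary version in {\em AAAI}, 2022.
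\bibitem{CHKX} J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. {\em Journal of Computer and System Sciences} 72, 2006.
\bibitem{DSBS} A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. {\em COLT}, 2011.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. {\em COLT}, 2014.
\bibitem{Dav} C. Davis. Theory of positive linear dependence. {\em American Journal of Mathematics} 76, 1954.
\bibitem{FMSM} P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
\bibitem{Fil} Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. {\em Electronic Journal of Combinatorics} 23, 2016.
\bibitem{HMMS} S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
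\bibitem{LS} M. Lackner and P. Skowron. Consistent approval-based multi-winner rules. {\em Journal of Economic Theory} 192, 2021.
\bibitem{Li} Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
\bibitem{Pab} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\bibitem{PZPR} A. Procaccia, A. Zohar, Y. Peleg, and J. Rosenschein. The learnability of voting rules. {\em Artificial Intelligence} 173, 2009.
\bibitem{Sel} A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. {\em Mathematical Systems Theory} 13, 1979.
\bibitem{Smo} R. Smolensky. Well-known bound for the VC-dimension made easy. {\em Computational Complexity} 6, 1997.
\bibitem{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the AMS} 133, 1968.
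\bibitem{Xia} L. Xia. A linear theory of multi-winner voting. arXiv:2503.03082, 2025.
\end{thebibliography}

\end{document}
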